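# The Exact Price of Ending the War Between Model Selection and Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that bridges model selection and model combination should return a single model, with probability at least $1-\alpha$, when that model is correct. Otherwise it should predict as well as a good combination. We determine how much the first requirement costs the second in random-design regression. The single model can be abandoned once the area between its error and the learning curve of a competing procedure reaches $2\sigma^2\log(1/\alpha)$. A simple validation rule attains this threshold for arbitrary procedures and unknown $\sigma$, and a converse shows that no method can switch sooner. For nested least squares averaging with oracle risk at most $s$, the smallest attainable worst-case loss is asymptotically $\rho s$, where $\rho-\rho\log\rho/(\rho-1)=2\sigma^2\log(1/\alpha)/(ns)$. For a fixed truth, consistent selection and optimal combination can be achieved together at almost every truth under any given prior. Yet every selection-consistent method is infinitely inefficient at a topologically generic truth.

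**Keywords:** model averaging · model selection · cross-validation · learning curve · minimax risk

## 1 Introduction

An analyst who combines predictive models would like the ensemble to shrink to one model when one model is right. Zhang and Rolling [20] proposed Cross-Validated Procedure Averaging (CVPA) for this purpose and studied when it settles on a dominant procedure. Their work raises the question of what this property costs when no small model is right. The question has two parts.

*Challenge 1: When to Leave the Single Model.* Suppose a correct model must be kept with probability $1-\alpha$. A combination may then predict better well before there is enough evidence to adopt it. We want the earliest point at which any method can switch.

*Challenge 2: What the Delay Costs.* The usual benchmark in model averaging is the risk of the best weights. We want to know how close to it a method can come while keeping its promise about selection.

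*Limitations of Existing Work.* Mallows-type averaging attains the benchmark under conditions that exclude a small true model [10,14]. Heavier penalties concentrate the weights on a true model, and optimality in that case is studied in [17,21]. Consistent selection is incompatible with minimax-rate estimation [11,18]. For one extra parameter, the cost of doing well at the smaller model is known to be logarithmic [2,19]. The switch criterion is consistent and has near-optimal cumulative risk [7], and it loses only a factor $\log\log n$ for two nested exponential families [13]. Other rules behave like BIC at parametric truths and like AIC at sufficiently regular nonparametric ones [6,12,22]. To our knowledge, none of this work gives the optimal trade-off against a general combination method, or decides whether the regularity conditions can be dropped.

*Our Approach: The Area Above the Learning Curve.* We introduce Forward-Validated Switching (FVS), which joins any selection rule to any combination procedure. We prove four results.

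1. FVS keeps a correct model with probability $1-\alpha$. It leaves an incorrect one once the competing procedure has accumulated a predictive advantage of $2\sigma^2\log(1/\alpha)$ (Theorem 1).
2. This threshold is necessary for every method and every finite class of local alternatives, however large (Theorem 2).
3. For nested least squares averaging, the optimal trade-off has a closed form (Theorem 3).
4. Consistent selection and optimal combination can coexist at almost all fixed truths, but not at all of them (Theorem 4).

Several ingredients are borrowed. Adding a rival forecast as a regressor is the idea behind encompassing and residual prediction tests [4,15]. Forward validation comes from the prequential approach [5], and forgiving the early errors of a complex procedure is the idea of [7]. The link between likelihood ratios and accumulated prediction error is classical in expectation [1,9], and a related minimax duality appears in [8]. Our converse makes this link hold with high probability, at every truth in a class, for point predictions refitted a bounded number of times.

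Section 2 defines FVS, and Sect. 3 proves the general results. Section 4 treats least squares averaging. Section 5 discusses the scope of the results.

## 2 Proposed Method: Forward-Validated Switching (FVS)

### 2.1 Problem Setup and Definitions

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon$$
and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Write $\|g\|^2=Eg(X)^2$. The *loss* of a predictor $g$ is $\|g-f\|^2$.

We assume that $f$ and all predictors lie in a linear space $\mathcal F$ satisfying
$$E\exp\{g(X)^2/(\kappa^2\|g\|^2)\}\le 2\qquad\text{for all nonzero } g\in\mathcal F. \tag{1}$$
Linear functions of centered Gaussian features satisfy (1) with $\kappa=2$, whatever the number of features and their covariance.

The candidate models form a collection $\mathcal M$ of $D$ subspaces of $\mathcal F$, each of dimension at most $k$. For $M\in\mathcal M$, let $f_M$ be the projection of $f$ on $M$, let $a_M=\|f-f_M\|^2$, and let $\hat f_M$ be the least squares fit on the full sample.

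**Definition 1.** A *procedure* $\delta$ maps a sample, together with an independent random seed, to an element of $\mathcal F$. A *selector* $\hat M$ maps the full sample to an element of $\mathcal M$.

For example, $\delta$ may be CVPA or stacking applied to LASSO, SCAD and MCP, and $\hat M$ may be BIC. In lower bounds, the competing procedure $\Psi$ may know $\sigma$ and the distribution of $X$.

We use two standard facts.

- **(F1)** [16, Theorem 4.6.1]. Fix a $j$-dimensional subspace of $\mathcal F$ and $\omega\in(0,1)$. Suppose $m\ge C_\kappa\omega^{-2}(j+z)$. With probability at least $1-2e^{-z}$, all $g,h$ in the subspace satisfy $|m^{-1}\sum_{i\le m}g(X_i)h(X_i)-\langle g,h\rangle|\le\omega\|g\|\|h\|$.
- **(F2)** By Gaussian concentration, $P\{\chi^2_j>(\sqrt j+\sqrt{2z})^2\}\le e^{-z}$.

### 2.2 Learning Curves and the Water Level

Fix $\alpha\in(0,1)$ and put $L=\log(1/\alpha)$. Form $N\ge2$ disjoint folds $I_0,\dots,I_{N-1}$ of size $m=\lfloor n/N\rfloor\ge k+2$. For $1\le i<N$, let $g_i$ be the output of $\delta$ on $I_0\cup\dots\cup I_{i-1}$. Let $g_N$ be its output on the full sample. The losses $\ell_i=\|g_i-f\|^2$ form the *learning curve* of $\delta$.

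**Definition 2.** The *area* above the learning curve at height $v$ is
$$A(v)=m\sum_{i=1}^{N-1}(v-\ell_i)_+ .$$
The *water level* $V$ is the unique solution of $A(V)=2\sigma^2L$.

Thus $A(a_M)$ is the total advantage of $\delta$ over the best function in $M$, counted over the sample sizes at which $\delta$ is ahead.

The function $A$ is $n$-Lipschitz and has slope at least $m$ to the right of $V$. It also satisfies $A(cv)\ge cA(v)$ for $c\ge1$. Hence, for $c\ge1$ and $u\ge0$,
$$A(v)\le 2c\sigma^2L+mu\quad\Longrightarrow\quad v\le cV+u. \tag{2}$$

### 2.3 The FVS Algorithm

1. *Selection:* Compute $\hat M$.
2. *Validation:* On fold $I_i$, let $\mathrm{RSS}_i(M)$ be the residual sum of squares from regressing $Y$ on $M$. Let $\mathrm{RSS}_i(M,g_i)$ be the same quantity with $g_i$ as one more regressor. Evaluate
$$T(M)=(m-k-1)\sum_{i=1}^{N-1}\log\frac{\mathrm{RSS}_i(M)}{\mathrm{RSS}_i(M,g_i)}$$
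at $M=\hat M$.
3. *Switching:* Let $q$ be the upper $\alpha$-quantile of $\chi^2_{2(N-1)}$. Return $\hat f_{\rm FVS}=\hat f_{\hat M}$ if $T(\hat M)\le q$, and $\hat f_{\rm FVS}=g_N$ otherwise.

The algorithm runs $\delta$ at most $N$ times. It uses neither $\sigma$ nor the learning curve.

## 3 Properties of FVS

### 3.1 FVS for Selection and Prediction

**Theorem 1.** *Let $\delta$ and $\hat M$ be arbitrary.*

*(a) If $f\in M$ for some $M\in\mathcal M$, then $P(\hat f_{\rm FVS}\ne\hat f_M)\le\alpha+P(\hat M\ne M)$.*

*(b) For $\eta\in(0,1)$ there is $C=C(\eta,\kappa)$ with the following property. Let $z\ge1$, $H=k+N+\log D+z$ and $\zeta=C\sigma^2H/m$. Suppose $m\ge C(H+L)$. Then for every $f$, with probability at least $1-e^{-z}$, all $M\in\mathcal M$ with $T(M)\le q$ satisfy*
$$a_M\le(1+\eta)V+\zeta,\qquad \|\hat f_M-f\|^2\le(1+\eta)a_M+\zeta. \tag{3}$$
*On this event,*
$$\|\hat f_{\rm FVS}-f\|^2\le\max\{\ell_N,\ (1+\eta)^2V+3\zeta\}.$$

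*Proof.* (a) Condition on all features, the seed, and the folds before $I_i$. The ratio $\mathrm{RSS}_i(M,g_i)/\mathrm{RSS}_i(M)$ either equals 1 or has the $\mathrm{Beta}(b,1/2)$ distribution with $2b\ge m-k-1$. This distribution is stochastically larger than $\mathrm{Beta}(b,1)$. Moreover, $-2b$ times the logarithm of a $\mathrm{Beta}(b,1)$ variable is $\chi_2^2$. Each term of $T(M)$ is therefore conditionally dominated by $\chi^2_2$, and $P\{T(M)>q\}\le\alpha$.

(b) Rescale so that $\sigma=1$, and fix $\omega\in(0,1/4)$. Identify functions with their vectors of values on a fold, and write $|\cdot|$ for the Euclidean norm. Below, $c$ denotes absolute constants.

Let $v_i=v_i(M)$ be the normalized residual of $g_i$ after regression on $M$ in fold $I_i$. Set $v_i=0$ if this residual vanishes. Given the features and the past, $v_i^\top\varepsilon$ is standard normal or zero. By (F1), (F2) and a union bound, the following hold for all $M$ and $i$ with probability at least $1-e^{-z}$:

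- The conclusion of (F1) holds for $\mathrm{span}(M,f)$ on each fold and on the full sample.
- It also holds for $g_i-f$ on $I_i$, which is independent of $g_i$.
- On each fold, $|\varepsilon|^2\le(1+\omega)m$.
- Both $\sum_i(v_i^\top\varepsilon)^2$ and the squared norm of the full-sample projection of $\varepsilon$ on $M$ are at most $cH$.

Work on this event and put $a=a_M$. On fold $I_i$, the quantity $(v_i^\top f)^2$ is the squared distance from $f$ to $M$ minus the squared distance from $f$ to $\mathrm{span}(M,g_i)$. Hence
$$(v_i^\top f)^2\ge m\{(1-\omega)a-(1+\omega)\ell_i\}_+\ge m\{(1-2\omega)a-\ell_i\}_+. \tag{4}$$
We also have
$$\mathrm{RSS}_i(M)-\mathrm{RSS}_i(M,g_i)=(v_i^\top Y)^2,\qquad \mathrm{RSS}_i(M)\le(1+\omega)m(1+\sqrt a)^2.$$
Since $\log(1/u)\ge1-u$, the inequality $T(M)\le q$ implies, for large $C$,
$$\sum_i(v_i^\top Y)^2\le(1+\omega)^2(1+\sqrt a)^2q.$$
By (F2), $\sqrt q\le\sqrt{2L}+\sqrt{2N}$. The triangle inequality and (4) now give
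$$A((1-2\omega)a)^{1/2}\le(1+\omega)\sqrt{2L}+c\sqrt{a(L+N)}+c\sqrt H.$$
Square this and use $m\ge C(H+L)$. For large $C$,
$$A((1-2\omega)a)\le 2(1+\omega)^3L+\omega ma+cH/\omega.$$
By (2), $(1-3\omega)a\le(1+\omega)^3V+cH/(\omega m)$.

Next put $h=\hat f_M-f_M$. On the full sample, the normal equations give $|h|^2=h^\top(f-f_M)+h^\top\varepsilon$. Since $\langle h,f-f_M\rangle=0$,
$$(1-\omega)n\|h\|^2\le\omega n\|h\|\sqrt a+c\|h\|\sqrt{nH}.$$
Thus $\|h\|\le2\omega\sqrt a+c\sqrt{H/n}$. Finally, $\|\hat f_M-f\|^2=a+\|h\|^2$. Taking $\omega$ small in terms of $\eta$ proves (3). ∎

### 3.2 No Method Can Switch Sooner

FVS sees the competing procedure only through $N-1$ validation statistics. A more elaborate test, designed for a particular class of truths, might be expected to leave the single model sooner. The next result shows that this is impossible to first order.

It concerns truths whose approximation error is at most of order $\sigma^2L/n$. A method whose loss is below $a_M$ must have its output outside $M$, so the hypothesis covers every method that improves on $M$ with high probability.

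**Theorem 2.** *For $K\ge1$ and $\eta\in(0,1/4)$ there is $C=C(K,\eta,\kappa)$ with the following property. Suppose*
$$n=Nm,\qquad N\ge C,\qquad L\ge CN(k+N),\qquad m\ge CL.$$
*Let $f_0\in M$. Let $\mathcal C\subset\mathcal F$ be a finite set, of any size, whose members satisfy $f_M=f_0$ and $a_M\le K\sigma^2L/n$. Suppose some procedure $\Psi$, applied to the full sample, satisfies*
$$P_{f_0}(\Psi\in M)\ge1-\alpha,\qquad P_f(\Psi\notin M)\ge1-\eta\quad\text{for all }f\in\mathcal C.$$

*(a) There is one procedure $\delta$ such that, for every $f\in\mathcal C$,*
$$P_f\{A(a_M)\ge(1-\eta)\,2\sigma^2L\}\ge1-2\eta.$$

*(b) Let this $\delta$ equal $\Psi$ on the full sample. Then FVS, run with $\mathcal M=\{M\}$ at level $\alpha^{1-2\eta}$, returns $\Psi$ with probability at least $1-3\eta$ at every $f\in\mathcal C$.*

*Proof.* Rescale and subtract $f_0(X)$ from $Y$, so that $\sigma=1$ and $f_0=0$. Put $s=KL/n$, which is small for large $C$, and $\omega=\eta/8$. Constants $c$ depend only on $\kappa$.

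Fix a prior $\pi$ on $\mathcal C$ and draw the truth $F$ from it. Order the observations fold by fold. Let $\pi_j$ be the posterior after $j$ observations, and let $\bar h_j=\int h\,\pi_j(dh)$. We first study the procedure $g_i=\bar h_{im}$.

*Step 1: The likelihood ratio is large.* Put $W_j(h)=Y_jh(X_j)-h(X_j)^2/2$. The likelihood ratio of the mixture to $P_0$ is
$$\Lambda=\prod_{j=1}^n\int e^{W_j(h)}\,\pi_{j-1}(dh).$$
A change of measure gives $P(\Psi\notin M,\ \Lambda\le\omega e^L)\le\omega$. So with probability at least $1-\eta-\omega$,
$$\log\Lambda\ge L-\log(1/\omega). \tag{5}$$

*Step 2: The posterior can be replaced by its mean.* Condition on $F$ and the first $j-1$ observations, and write $\bar h=\bar h_{j-1}$. Integrating over $\varepsilon_j$ gives
$$E\int e^{W_j(h)-W_j(\bar h)}\pi_{j-1}(dh)=\int Ee^{U_h}\,\pi_{j-1}(dh),$$
where $U_h=(h-\bar h)(X_j)\,(F-\bar h)(X_j)$.

Both factors of $U_h$ have norm at most $2\sqrt s$. By (1) and Cauchy–Schwarz, $E\exp\{|U_h|/(4\kappa^2s)\}\le2$. Also $\int U_h\,\pi_{j-1}(dh)=0$. The inequality $e^u\le1+u+u^2e^{|u|}$ therefore bounds the display by $1+cs^2$.

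Multiply over $j$ and apply Markov's inequality. With probability at least $1-\omega$,
$$\log\Lambda\le\sum_{j=1}^nW_j(\bar h_{j-1})+cns^2+\log(1/\omega). \tag{6}$$

*Step 3: Likelihood becomes squared error.* Under the same conditioning, $W_j(\bar h_{j-1})$ has mean $(\|F\|^2-\|\bar h_{j-1}-F\|^2)/2$ and variance at most $cs$. Apply Chebyshev's inequality to the centered sum, which is a martingale. With probability at least $1-\omega$,
$$\sum_{j=1}^nW_j(\bar h_{j-1})\le\frac12\sum_{j=0}^{n-1}\big(\|F\|^2-\|\bar h_j-F\|^2\big)+c\sqrt{ns/\omega}. \tag{7}$$

*Step 4: A few refits suffice.* The sequence $\bar h_j$ is a martingale with $\|\bar h_j\|^2\le s$. So the numbers
$$\Delta_i=E\|\bar h_{(i+1)m}\|^2-E\|\bar h_{im}\|^2$$
are nonnegative and sum to at most $s$. For $im\le j<(i+1)m$,
$$E\big|\|\bar h_j-F\|^2-\|\bar h_{im}-F\|^2\big|\le4\sqrt s\,E\|\bar h_j-\bar h_{im}\|\le4\sqrt{s\Delta_i}.$$
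By Cauchy–Schwarz, these bounds sum over $j$ to at most $4ns/\sqrt N$. The block $i=0$, which is absent from $A$, contributes at most $ms$. Hence, with probability at least $1-\omega$,
$$\sum_{j=0}^{n-1}\big(\|F\|^2-\|\bar h_j-F\|^2\big)\le A(\|F\|^2)+ms+\frac{4ns}{\omega\sqrt N}. \tag{8}$$

Combine (5)–(8) and use $ns=KL$. With probability at least $1-3\eta/2$,
$$\tfrac12A(\|F\|^2)\ge L-2\log\frac1\omega-\frac{cK^2L^2}{n}-c\sqrt{\frac{KL}\omega}-\frac{KL}{2N}-\frac{2KL}{\omega\sqrt N}.$$
For large $C$, the right side is at least $(1-\eta)L$.

*Step 5: The prior can be removed.* To each procedure attach the vector, indexed by $f\in\mathcal C$, of the probabilities in (a). For every prior, we have found such a vector whose prior average is at least $1-3\eta/2$.

The closed convex hull of these vectors is compact, and it must meet $[1-3\eta/2,\infty)^{\mathcal C}$. Otherwise a strictly separating hyperplane would have a nonnegative normal, and would give a prior with no such vector. Some finite mixture of procedures therefore has all coordinates at least $1-2\eta$. Using the seed to choose its component proves (a).

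*Step 6: Proof of (b).* Let $V'$ be the water level for $(1-2\eta)L$. On the event in (a), the Lipschitz property of $A$ gives $V'\le a_M-2\eta L/n$.

Apply Theorem 1(b) with accuracy $\eta/K$ and $z=\log(1/\eta)$. For large $C$, its sample size condition holds and $\zeta<\eta L/n$. If FVS kept $M$, then (3) would give
$$a_M\le V'+\frac\eta KV'+\zeta<a_M-\frac{2\eta L}n+\frac{\eta L}n+\frac{\eta L}n,$$
which is a contradiction. ∎

Step 6 shows that an area slightly above the threshold forces a switch. Part (a) shows that a switch is possible only if some procedure nearly reaches the threshold. Together they identify $2\sigma^2\log(1/\alpha)$ as the exact first-order threshold.

## 4 Application to Least Squares Averaging

### 4.1 The Benchmark

We use the model of [3]. The features $X_1,X_2,\dots$ are independent standard normal variables, $f=\sum_j\beta_jX_j$ with $\beta\in\ell^2$, and $\sigma$ is fixed. Let $M_d$ be the span of the first $d$ features, with fit $\hat f_d$ and approximation error $a_d$. The *optimal averaging risk* is
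$$R_n^*(\beta)=\min_wE\Big\|\sum_{d=0}^{n-2}w_d\hat f_d-f\Big\|^2,$$
where $w$ ranges over all probability vectors.

For $d\le d'\le n-2$,
$$E\langle\hat f_d-f,\hat f_{d'}-f\rangle=a_{d'}+(\sigma^2+a_{d'})\frac d{n-d-1}. \tag{9}$$
To see this, condition on the first $d'$ features and treat the rest of $Y$ as noise of variance $\sigma^2+a_{d'}$. Terms linear in this noise vanish. The quadratic term has mean $(\sigma^2+a_{d'})\operatorname{tr}(\mathbf X_d^\top\mathbf X_d)^{-1}$, and the trace has expectation $d/(n-d-1)$.

Define
$$\bar R_n(\gamma)=\sum_j\{(1-\gamma_j)^2\beta_j^2+\sigma^2\gamma_j^2/n\}.$$
Let $\bar R_n$ be its infimum over nonincreasing, finitely supported sequences $\gamma$ with entries in $[0,1]$. By (9), the risk of $w$ is at least $\bar R_n(\gamma)$ for $\gamma_j=\sum_{d\ge j}w_d$. Thus $\bar R_n\le R_n^*$. Also $\bar R_{n'}\le(n/n')\bar R_n$ for $n'\le n$.

We need a combination procedure that attains this benchmark. Results of this kind are well known [10,14]. We prove the version needed here.

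**Lemma 1.** *Given $b_n\to\infty$, there is a procedure that averages nested least squares fits and has the following property. Let $\beta=\beta^{(n)}$ satisfy $R_n^*(\beta)\le s_n$, where $s_n\to0$ and $b_n=O(ns_n)$. On a sample of size $n'\le n$ with $n'\asymp n$, its loss is at most $\bar R_{n'}+o_P(s_n)$.*

*Proof.* Write $s=s_n$ and $b=\min(b_n,\log n)$. Hold out $n_v=\lceil n'b^{-1/4}\rceil$ observations, and fit the models on the other $n_t$.

Consider tuples $e=(d_1,\dots,d_B)$ with $B\le\log n$ and $d_l\le n_t/2$. Let $g_e$ be the simple average of the corresponding fits. Put $\lambda(e)=3\sum_l\log(d_l+2)$, so that $\sum_e\exp\{-\lambda(e)\}\le1$. Choose $\hat e$ to minimize the validation sum of squares plus $b^{1/4}\lambda(e)$.

Fix $\omega\in(0,1)$. There are $\exp\{O(\log^2n)\}$ tuples. With probability tending to one, (F1) therefore holds for every $g_e-f$ on the validation set. On that set, a Gaussian union bound also gives, with probability tending to one,
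$$2|\varepsilon^\top(g_e-f)|\le\omega|g_e-f|^2+2\sigma^2\{\lambda(e)+b^{1/4}\}/\omega\quad\text{for all }e.$$
Once $b^{1/4}\ge2\sigma^2/\omega$, comparing the criterion at $\hat e$ and at any $e$ yields
$$\|g_{\hat e}-f\|^2\le\Big(\frac{1+\omega}{1-\omega}\Big)^2\|g_e-f\|^2+O\big(\sqrt b\,\lambda(e)/n\big). \tag{10}$$

We find a good tuple by Maurey's sampling argument. Fix $B$. Let $\gamma$ minimize $\bar R_{n'}(\cdot)$ among admissible sequences supported on the first $J$ coordinates. Take $J$ so large that $\bar R_{n'}(\gamma)\le\bar R_{n'}+s/B$.

On a level set of $\gamma$ with value $u\in(0,1)$, stationarity gives $(1-u)\sum\beta_j^2=u\sum\sigma^2/n'$. That set therefore contributes exactly $u(1-u)\sum(\beta_j^2+\sigma^2/n')$ to $\bar R_{n'}(\gamma)$. Hence
$$\sum_j\gamma_j(1-\gamma_j)(\beta_j^2+\sigma^2/n')\le\bar R_{n'}(\gamma).$$
Draw $d_1,\dots,d_B$ independently with $P(d_l\ge j)=\gamma_j$, and let $\tilde\gamma_j$ be the fraction of them that are at least $j$. The display gives $E\bar R_{n'}(\tilde\gamma)\le(1+1/B)\bar R_{n'}(\gamma)$. Fix a tuple $e$ satisfying this bound.

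Each member of $e$ has weight at least $1/B$, so $d_l=O(ns)=o(n)$ and $a_{d_l}=O(s)$. The tuple is thus eligible for large $n$. Moreover $\lambda(e)=O(\log(ns))$, so the last term of (10) is $o(s)$.

By (F1), the normalized training Gram matrices of these models tend to the identity in operator norm. Omitted features perturb each fit by $O_P(\sqrt{a_{d_l}d_l/n})=o_P(\sqrt s)$. So, up to $o_P(\sqrt s)$ in norm, $g_e-f$ has coefficients
$$\tilde\gamma_j\xi_j-(1-\tilde\gamma_j)\beta_j,\qquad \xi_j=n_t^{-1}\sum_iX_{ij}\varepsilon_i.$$
Given the noise, the $\xi_j$ are independent centered normal variables with common variance $(1+o_P(1))\sigma^2/n'$. The squared norm of the displayed sequence has conditional mean $\bar R_{n'}(\tilde\gamma)+o_P(s)$ and conditional variance $O_P(s/n)=o_P(s^2)$. Substitute into (10), and then let $\omega\to0$ and $B\to\infty$. ∎

### 4.2 The Exact Price

For $\rho>1$, define
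$$G(\rho)=\rho\int_0^1\Big(1-\frac1{1+t(\rho-1)}\Big)dt=\rho-\frac{\rho\log\rho}{\rho-1},$$
and put $G(1)=0$. The integral shows that $G$ increases continuously and strictly to infinity.

**Theorem 3.** *Let $L_n\to\infty$ and $s_n\to0$, with $\sigma^2L_n/(ns_n)\to x\in[0,\infty)$. Let $\rho$ solve $G(\rho)=2x$. Suppose $\mathcal M\subset\{M_0,\dots,M_{k_n}\}$ with $k_n=o(ns_n)$. Put $\Theta_n=\{\beta:R_n^*(\beta)\le s_n\}$, and fix $\eta>0$.*

*(a) Run FVS at level $e^{-L_n}$, with any selector and with the procedure of Lemma 1 for $b_n=L_n$. For every sufficiently large fixed $N$,*
$$\sup_{\beta\in\Theta_n}P_\beta\{\|\hat f_{\rm FVS}-f\|^2>(\rho+\eta)s_n\}\to0.$$

*(b) Let $x>0$. Suppose $P_{f_0}(\Psi_n\in M)\ge1-e^{-L_n}$ for some $M\in\mathcal M$ and some $f_0\in M$, both allowed to depend on $n$. Then*
$$\sup_{\beta\in\Theta_n}P_\beta\{\|\Psi_n-f\|^2\ge(\rho-\eta)s_n\}\to1.$$

*Proof.* Write $s=s_n$.

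(a) Take any sequence $\beta\in\Theta_n$, and choose $\gamma$ with $\bar R_n(\gamma)\le s$. The main point is that averaging with the small model improves the whole learning curve.

For $j\le k_n$ and $u\in[0,1]$, let $\gamma'_l=1$ for $l\le j$ and $\gamma'_l=u\gamma_l$ for $l>j$. For $t\in(0,1)$, Cauchy–Schwarz gives
$$(1-u\gamma_l)^2\le\frac{(1-u)^2}{1-t}+\frac{u^2(1-\gamma_l)^2}t.$$
Consequently,
$$\bar R_{tn}(\gamma')\le\frac{\sigma^2k_n}{tn}+\frac{(1-u)^2a_j}{1-t}+\frac{u^2s}t.$$
Write $a_j=r_js$, minimize over $u$, and apply Lemma 1. With $t_i=im/n\to i/N$, we obtain
$$\ell_i\le\frac{r_js}{1+t_i(r_j-1)}+o_P(s) \tag{11}$$
simultaneously for $1\le i<N$ and $j\le k_n$.

Apply Theorem 1(b) with a small accuracy $\omega$ and with $z\to\infty$ so slowly that $\zeta=o(s)$. Put $\rho_1=\rho+\eta/2$. Suppose FVS keeps a model $M_j$ with $r_j\ge\rho_1$. Then (3) gives $V\ge(1-2\omega)r_js$ for large $n$.

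Insert this bound and (11) into $A(V)=2\sigma^2L_n$, and divide by $ns$. The resulting lower bound is nondecreasing in $r_j$, so
$$2x\ge\frac{\rho_1}N\sum_{i=1}^{N-1}\Big(1-2\omega-\frac1{1+(i/N)(\rho_1-1)}\Big)_+-o_P(1).$$
As $\omega\to0$ and $N\to\infty$, the main term tends to $G(\rho_1)>2x$. For small $\omega$ and large $N$, the supposed event thus has probability tending to zero.

By (3), a kept model then has loss at most $(1+\omega)\rho_1s+o(s)$. If the model is not kept, the loss is $\ell_N\le s+o_P(s)$. This proves (a).

(b) Write $M=M_j$. Fix $r\in(1,\rho)$ and $\omega\in(0,1)$, and put
$$\tau=r-1,\qquad d=\lfloor(1-\omega)rns/(\tau\sigma^2)\rfloor.$$
Then $d\to\infty$ and $d=o(n)$. Draw $f=f_0+h$, where $h$ has independent $N(0,\tau\sigma^2/n)$ coefficients on features $j+1,\dots,j+d$. Thus $\|h\|^2=(1-\omega)rs+o_P(s)$.

The eigenvalues $\nu_l$ of the normalized Gram matrix of these features are uniformly $1+o_P(1)$. Under the mixture, its log-likelihood ratio to $P_{f_0}$ equals
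$$\frac12\sum_{l=1}^d\{\tau\nu_lZ_l^2-\log(1+\tau\nu_l)\}=(1-\omega)G(r)\frac{ns}{2\sigma^2}+o_P(ns),$$
where the $Z_l$ are independent standard normal variables.

Since $L_n=G(\rho)ns/(2\sigma^2)+o(ns)$, this falls short of $L_n$ by a diverging amount. The change of measure used for (5) shows that $\Psi_n\in M_j$ with mixture probability tending to one. Hence there are deterministic $h_n$ with
$$\|h_n\|^2=(1-\omega)rs+o(s),\qquad P_{f_0+h_n}(\Psi_n\in M_j)\to1.$$
On that event, the loss of $\Psi_n$ is at least $\|h_n\|^2$.

Now give weight $1/r$ to $M_j$ and weight $\tau/r$ to $M_{j+d}$. By (9), this combination has risk
$$\frac{\|h_n\|^2}{r^2}+\frac{\tau^2\sigma^2d}{r^2n}+o(s)=(1-\omega)s+o(s).$$
So $f_0+h_n$ belongs to $\Theta_n$ for large $n$. Let $r\to\rho$ and $\omega\to0$. ∎

When $\mathcal M$ has one member, FVS itself satisfies the hypothesis of (b), so the two bounds match. They also match whenever the selector errs at $f_0$ with probability at most $e^{-L_n}$, because replacing $L_n$ by $L_n-\log2$ does not change $x$.

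Elementary bounds on the logarithm give $1+2x\le\rho\le1+4x$. The price $(\rho-1)s_n$ therefore lies, to first order, between
$$\frac{2\sigma^2\log(1/\alpha)}n\qquad\text{and}\qquad\frac{4\sigma^2\log(1/\alpha)}n.$$
The constant 4 is approached as $x\to0$, and the constant 2 as $x\to\infty$. The worst-case loss doubles at $x=1-\log2\approx0.31$.

### 4.3 A Fixed Truth

The unfavorable truths in Theorem 3 change with $n$. One might hope that the conflict disappears when the truth is fixed, as it does under the conditions of [6,12,22]. Say that $\beta$ has *order* $d$ if $\beta_d$ is its last nonzero entry.

**Theorem 4.** *(a) Suppose $P_\beta(\Psi_n\in M_d)\to1$ for every $d$ and every $\beta$ of order $d$. Then for every $\beta$ in a dense $G_\delta$ subset of $\ell^2$, consisting of sequences with infinite support,*
$$\|\Psi_n-f\|^2/R_n^*(\beta)\to\infty$$
*in probability along a subsequence.*

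*(b) Let $\Pi$ be any probability measure on the sequences in $\ell^2$ with infinite support. There is a version of FVS such that:*

- *$P_\beta(\hat f_{\rm FVS}=\hat f_d)\to1$ for every $d$ and every $\beta$ of order $d$;*
- *$\|\hat f_{\rm FVS}-f\|^2\le(1+o_P(1))R_n^*(\beta)$ for $\Pi$-almost every $\beta$.*

*Proof.* (a) We combine the local alternatives of [11,18] with Baire's theorem. For an integer $J\ge1$, let $U_J$ consist of those $\beta$ for which some $d$ and some $n\ge\max(J,d+3)$ satisfy
$$P_\beta(\Psi_n\in M_d)>1-1/J,\qquad a_d>J\,E_\beta\|\hat f_{d+1}-f\|^2.$$
For fixed $n$, the sample distribution is continuous in $\beta$ in total variation. Together with (9), this shows that $U_J$ is open.

To prove density, let $\beta^0$ have order $d$. Obtain $\beta^n$ from it by setting coordinate $d+1$ equal to $c\sigma/\sqrt n$, where $c^2=2J(d+1)$. Under $P_{\beta^0}$, the likelihood ratio of $P_{\beta^n}$ has second moment $(1-2c^2/n)^{-n/2}=O(1)$. Hence $P_{\beta^n}(\Psi_n\in M_d)\to1$.

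At $\beta^n$ we have $a_d=2J\sigma^2(d+1)/n$, while $\hat f_{d+1}$ has risk $\sigma^2(d+1)/(n-d-2)$. So $\beta^n\in U_J$ for large $n$. Since $\beta^n\to\beta^0$ and sequences of finite order are dense, $U_J$ is dense.

By Baire's theorem, $\bigcap_JU_J$ with the finitely supported sequences removed is a dense $G_\delta$. At each of its points and for each $J$, some $n\ge J$ gives loss above $JR_n^*(\beta)$ with probability above $1-1/J$.

(b) Minimizing coordinate by coordinate gives
$$nR_n^*(\beta)\ge u_n(\beta):=\sum_j\frac{\sigma^2n\beta_j^2}{n\beta_j^2+\sigma^2}.$$
This increases to infinity when $\beta$ has infinite support. Choose increasing integers $n_l$ with $\Pi(u_{n_l}<l)\le2^{-l}$. Put $b_n=\min(l,\log n)$ for $n_l\le n<n_{l+1}$. By the Borel–Cantelli lemma, $\Pi$-almost every $\beta$ satisfies $nR_n^*(\beta)\ge b_n$ for all large $n$.

Use the procedure of Lemma 1. Take $N=L=k=\lceil b_n^{1/4}\rceil+1$ and $\mathcal M=\{M_0,\dots,M_k\}$. Select the largest $j\le k$ with $|n^{-1}\sum_iX_{ij}Y_i|>n^{-1/4}$, or $j=0$ if there is none. At a truth of finite order, Chebyshev's inequality bounds the error probability of this selector by $O(k/\sqrt n)$. Theorem 1(a) gives the first claim.

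For the second claim, apply Lemma 1 with $s_n=R_n^*(\beta)$, which tends to zero by (9). Since $(N-1)m/n\to1$, both $\ell_{N-1}$ and $\ell_N$ are at most $(1+o_P(1))R_n^*$. Definition 2 gives $V\le\ell_{N-1}+2\sigma^2L/m$. With $z=N$, both $L/m$ and $\zeta$ are $O(\sqrt{b_n}/n)=o(R_n^*)$. Theorem 1(b), with $\eta$ arbitrarily small, completes the proof. ∎

The proof of (a) compares $\Psi_n$ only with a single model. It therefore also shows that, in this setting, no rule has both the consistency of BIC at every parametric truth and the efficiency of AIC at every nonparametric truth.

## 5 Discussion

Selection and combination can be reconciled at a price that is determined by the learning curve. A method that keeps a correct model with probability $1-\alpha$ must wait for an accumulated advantage of $2\sigma^2\log(1/\alpha)$, and to first order FVS waits no longer. For nested least squares averaging, the worst-case price is negligible when $\log(1/\alpha)$ is small compared with $nR_n^*/\sigma^2$. When the two are comparable, it is the factor $\rho$ of Theorem 3. The lower bounds apply to any version of CVPA that meets the corresponding selection guarantee. CVPA can also serve as the procedure $\delta$ inside FVS.

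The results have limits. The errors are Gaussian, and the constants are sharp only as $\alpha\to0$. The remainder in Theorem 1 is negligible only when $k+\log D$ is small compared with $nV/\sigma^2$, although no such restriction is placed on the models that $\delta$ combines. The procedure in Theorem 2 is shown to exist and may be expensive to compute. We report no numerical experiments, and the best choice of $N$ in small samples remains open.
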